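\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\load}{\mathsf{G}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Fc}{\mathsf{F}}
\newcommand{\Ef}{E_{\mathrm{full}}}
\newcommand{\Kc}{K_{\mathrm{c}}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\df}{\operatorname{def}}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{The Price of Coordination\\ in Repetition Slotted ALOHA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Access schemes lying between irregular repetition slotted ALOHA (IRSA) and full scheduling are studied in the limit of long frames. The receiver knows the contending users and broadcasts one fixed-length message, from which each user derives the positions of at most $d\ge2$ replicas. Up to $T$ packets are resolved per slot. For every load up to $T$, an explicit quantity $\Fc$ is found such that any broadcast rate above $\Fc$ bits per contending user gives vanishing packet loss under successive interference cancellation. Conversely, a scheme averaging at most $d$ replicas, whose receiver extracts at most $T$ packets or linear equations per slot, needs at least $\Fc-\pi\log_2e$ bits, where $\pi$ is the activation probability. The trade-off is therefore exact as $\pi\to0$. In this limit, throughput one on the collision channel costs $0.443$, $0.107$, and $0.032$ bits per user with two, three, and four replicas, against $1.443$ bits with one. The exponent of the success probability of an overloaded cuckoo hash table with fully random choices is also obtained.
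\end{abstract}

\section{Introduction}

A slotted multiple access system can handle collisions by repetition or by coordination. Irregular repetition slotted ALOHA (IRSA) takes the first route, with packet replicas and successive interference cancellation (SIC) \cite{Liva,SPL}. Paolini, Valentini, Tralli, and Chiani \cite{PVTC} cast IRSA in an information-theoretic setting and bounded the sum rate of three schemes: a coordinated one, an uncoordinated one, and a mixed one that schedules a fraction of the users. In their comparison only the coordinated scheme reaches the full load of $T$ packets per slot. Replicas are counted there, but coordination is not. This raises the question of how far the mixed scheme can be improved: with a given number of replicas, how many bits must the receiver broadcast to support a given load?

The two extremes are understood. With one transmission per user, scheduling is perfect hashing, and filling all slots of a collision channel costs $\log_2e$ bits per user \cite{FK,KY}; see \cite{KY,GHSW} for several packets per slot. With no broadcast, spatial coupling \cite{LPLC} lets SIC approach the orientability threshold of random hypergraphs \cite{Walzer}, which was computed in \cite{Lelarge,FKP}. Between the extremes, the closest result we know of is the analysis of ShockHash \cite{Shock}. It shows that $N$ items with two uniform choices each fit into $N$ unit cells with probability about $(2/e)^N$. As reported there, the success probability of overloaded tables had been left open in \cite{Sic}.

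In this paper we determine the trade-off, in the limit of small activation probability, for every integer number of replicas $d\ge2$, every $T$, and every load. Achievability uses plain SIC. The converse covers arbitrary replica placements and degree distributions, and also the idealized linear receiver of \cite{PVTC}. Both rest on one large deviations result: over all distributions of the replica positions, the best probability that SIC clears an overloaded frame has the same exponent as the probability that a uniformly random frame merely satisfies Hall's condition. We compute this exponent. The tools we borrow are threshold saturation \cite{YJNP}, log-concavity of matroid polynomials \cite{AOV}, and the interpolation method \cite{FL,BGT}.

\section{Coordinated Repetition over MPR Channel}\label{sec:model}

\subsection{Patterns and Receivers}

A frame has $N$ slots and there are $K$ users. Each user contends independently with probability $\pi\in(0,1)$, and $\Kc$ denotes the number of contending users. We let $N\to\infty$ with $K/N\to a$, so that the load is $\load=\pi a$. The \emph{pattern} of a user is the set of slots in which it sends a replica. Families of patterns may contain repetitions.

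Over the $T$-multi-packet reception (MPR) channel, SIC repeatedly decodes a slot holding at most $T$ unrecovered packets and cancels all their replicas. A family is \emph{peelable} if SIC recovers all of it. Equivalently, its patterns are nonempty and the slots can be ordered so that each slot is the first slot of at most $T$ patterns. Subfamilies of a peelable family are peelable. A family is \emph{$r$-peelable} if it becomes peelable after deleting at most $r$ patterns.

A family is \emph{admissible} if each pattern can be assigned to one of its slots so that no slot receives more than $T$ patterns. A receiver is \emph{$T$-limited} if the patterns of the packets it recovers always form an admissible family. SIC is $T$-limited. So is the idealized receiver in the proof of \cite[Theorem~2]{PVTC}, which solves a linear system having at most $T$ equations per slot in the packets of that slot. Indeed, the columns of the unknowns it determines are linearly independent, and a nonzero term of a nonzero maximal minor of these columns gives the assignment.

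\begin{example}
For $T=1$, patterns of size two are the edges of a multigraph on the slots. The family is peelable when the graph is a forest, and admissible when each component has at most one cycle.
\end{example}

\subsection{Coordination Codes}

A \emph{schedule} gives each of the $K$ users a pattern, possibly empty. The pattern may depend on that user's own message or private randomness, which are independent of the contending set. A \emph{$B$-bit coordination code} is a list of at most $2^B$ schedules, fixed in advance. As in \cite{KY}, the receiver knows the contending set and broadcasts the index of a schedule without error. Each contending user then transmits according to that schedule. Uncoordinated IRSA is the case $B=0$.

The \emph{coordination rate} is $B/(\load N)$ bits per contending user. The \emph{efficiency} $\eta$ is $\mathbb E[\Kc]$ divided by the expected number of transmitted replicas. The \emph{per-user error probability} is the expected number of unrecovered packets divided by $\mathbb E[\Kc]$.

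\begin{remark}\label{rem:rate}
The codebooks of Bar-David, Plotnik, and Rom \cite{BPR}, with field degree $\frac1\epsilon\log_2K$, realize the $T$-MPR channel over the binary adder channel \cite{PVTC}. A decoded codeword reveals its user and message, and hence its pattern in the deterministic schedules constructed below. Load $\load$ then corresponds to the asymptotic uplink sum rate $(1-\epsilon)\load/T$.
\end{remark}

\section{The Coordination Exponent}\label{sec:exponent}

We write $p_j(s)=e^{-s}s^j/j!$, $P_j(s)=\sum_{i\ge j}p_i(s)$, and $Q(s)=1-P_T(s)$. The binary entropy in nats is $h$, and $D(y\|\lambda)=y\ln(y/\lambda)-y+\lambda$. By Stirling's formula, $\Pr(\Poi(\lambda N)=k)=e^{-ND(y\|\lambda)+o(N)}$ when $k/N\to y$. The abbreviation w.h.p.\ means with probability tending to one.

\subsubsection{Definition}
For real $d\ge1$, $q\in[0,1]$, and $\mu,\lambda>0$, let $Z(q,\mu)=\sum_{j\ge0}p_j(\mu)\,q^{\max\{j-T,0\}}$, with $0^0=1$, and
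\begin{align}\label{eq:Psi}
\Psi_{\load}(q,\mu,\lambda)=-\ln Z(q,\mu)-(1-q)\max_{0\le u\le1}\big(\mu u-\lambda u^d\big)-D(\load\|\lambda).
\end{align}
For $0<\load\le T$, the coordination exponent and the corresponding cost per user are
\begin{align}\label{eq:E}
\Ex(\load)=\sup_{q,\mu,\lambda}\Psi_{\load}(q,\mu,\lambda),\qquad
\Fc(\load)=\frac{\Ex(\load)}{\load\ln2}.
\end{align}
The choice $q=1$, $\lambda=\load$ shows that $\Ex(\load)\ge0$.

\subsubsection{Explicit parameters}
From now on $d\ge2$ is an integer, unless stated otherwise. For $(d,T)\ne(2,1)$, let $\xi$ be the positive solution of $\xi P_T(\xi)=dTP_{T+1}(\xi)$, and put
\begin{align}\label{eq:crit}
\theta=\frac{\xi}{d},\qquad x_0=P_T(\xi),\qquad
\load_0=\frac{\theta}{x_0^{d-1}},\qquad
\Ef=-\ln x_0-D(T\|\theta).
\end{align}
For $(d,T)=(2,1)$ put $\xi=\theta=0$, $\load_0=1/2$, and $\Ef=1-\ln2$. The number $\load_0$ is the orientability threshold \cite{Lelarge,FKP}. With each $\mu>\xi$ we associate
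\begin{align}\label{eq:param}
q=\frac{\xi}{\mu},\quad
x=1-\frac{Q(\mu)}{Z(q,\mu)},\quad
\lambda=\frac{\mu}{d\,x^{d-1}},\quad
\load_\mu=\theta x+\lambda(1-x^d),\quad
E_\mu=\Psi_{\load_\mu}(q,\mu,\lambda).
\end{align}
For these values the maximum in \eqref{eq:Psi} is attained at $u=x$. The following facts are proved in the Appendix.

\begin{lemma}\label{lem:calc}
(a) The solution $\xi$ exists and is unique for $(d,T)\neq(2,1)$. In all cases, $\load_0=\inf_{s>0}TP_{T+1}(s)/P_T(s)^d$.

(b) Under \eqref{eq:param} we have $(1-x)Tp_T(\mu)/Q(\mu)=(T-\theta)x$ and, for every $\load>0$,
\begin{align}\label{eq:split}
\Psi_{\load}(q,\mu,\lambda)=x\Ef+xD(T\|\mu/d)-h(x)-(1-x)\ln Q(\mu)-D(\load\|\lambda).
\end{align}

(c) The function $R(z)=Q(\lambda dz^{d-1})/(1-z)$ is strictly increasing on $[x,1)$. This also holds for $\mu=\xi>0$, where $x=x_0$ and $\lambda=\load_0$.

(d) $\load_\mu$ is continuous in $\mu$ and tends to $\load_0$ as $\mu\downarrow\xi$. As $\mu\to\infty$, $\load_\mu\to T$ and $\Psi_T(q,\mu,\lambda)\to\Ef$.
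\end{lemma}

\subsubsection{Coupled patterns}
Arrange $N=Ln$ slots in $L$ groups of size $n$ on a ring, and let $w\le L$. Under the \emph{coupled law}, a user picks $t\in\mathbb Z_L$ uniformly. It then draws a $d$-tuple of slots, independently and uniformly from groups $t,\dots,t+w-1$. Its pattern is the set of these slots. A \emph{Poisson family of intensity $c$} consists of $\Poi(cN)$ independent such tuples.

For given $L$ and $w$, let $\Pi_n(k,r)$ be the probability that $k$ independent coupled patterns are $r$-peelable. It is nonincreasing in $k$, and
\begin{align}\label{eq:mono}
\Pi_n(k',r+|k'-k|)\ge\Pi_n(k,r).
\end{align}
We call a pair $(\load,E)$ \emph{attainable} if for every $\delta>0$ there are $L$ and $w$ such that
\begin{align}\label{eq:att}
\Pi_n(\lfloor\load N\rfloor,\delta N)\ge e^{-(E+\delta)N}\qquad\text{for all large } n .
\end{align}
This forces $\load\le T$. A set $X$ of slots is \emph{balanced} if it has the same number $n_1$ of slots in every group. A coupled tuple conditioned to lie in $X$ follows the coupled law on $X$ with group size $n_1$.

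\subsubsection{Local trees}
We use the standard fact underlying density evolution \cite{RU}. For fixed $L$ and $w$, the bounded-depth neighborhoods in a Poisson family converge to those of a branching process. Their empirical frequencies, in each group, converge in probability. At intensity $c$, each slot has $\Poi(cd)$ child patterns, each with $d-1$ child slots, whatever the values of $L$ and $w$. Depth is counted in steps from slot to slot. Slot degrees are uniformly integrable, so w.h.p.\ any $o(N)$ slots meet only $o(N)$ patterns.

In a rooted tree of slots and patterns, every slot is called \emph{$0$-full}. A slot is \emph{$(\ell+1)$-full} if it has at least $T$ child patterns all of whose child slots are $\ell$-full. A child pattern with no child slots always counts. A slot is \emph{full} if it is $\ell$-full for every $\ell$. By induction, if a slot is not $\ell$-full, then $\ell$ SIC iterations recover every packet in it, including that of its parent pattern.

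\section{Results}\label{sec:results}

We first prove achievability, which concerns SIC. We then prove a converse for all $T$-limited receivers, and evaluate $\Ex$ by combining the two arguments.

\begin{theorem}\label{th:ach}
Let $d\ge2$ and $T\ge1$ be integers, $\pi\in(0,1)$, $0<\load\le T$, and $\beta>\Fc(\load)$. For all large $N$ there is a coordination code of rate at most $\beta$, with at most $d$ replicas per user, under which SIC recovers every contending set of size at most $\load N$. Its per-user error probability tends to zero. If $\load<T$, the probability that any packet is lost also tends to zero.
\end{theorem}

The proof starts from the load $\load_0$, where no broadcast is needed. We extract from that ensemble a fully loaded subframe, and then plant such a subframe in a larger frame to reach the loads in between. The first step is a discrete version of the result of \cite{Walzer}.

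\begin{lemma}\label{lem:zero}
For every $\delta>0$ there are $L$ and $w$ such that the Poisson family of intensity $\load_0$ is w.h.p.\ $\delta N$-peelable. Hence $(\load,0)$ is attainable for $\load\le\load_0$.
\end{lemma}
\begin{IEEEproof}
Number the groups $1,\dots,L$. Thin the family to intensity $c<\load_0$, and delete the users with $t>L-w+1$. Density evolution for the resulting chain is
\begin{align*}
s_i^{(\ell+1)}=\frac1w\sum_{\substack{1\le t\le L-w+1\\ t\le i<t+w}}
f\bigg(\frac1w\sum_{j=t}^{t+w-1}g\big(s_j^{(\ell)}\big)\bigg),
\qquad f(y)=cd\,y^{d-1},\quad g=P_T .
\end{align*}
With $s_i^{(0)}=cd$, the fraction of users left after $\ell+1$ iterations is w.h.p.\ at most $\max_ig(s_i^{(\ell)})+o(1)$.

Theorem~1 of \cite{YJNP} applies to such recursions when $f$ is nondecreasing and $C^1$, and $g$ is strictly increasing and $C^2$. It states that, for any $\delta'>0$, all large $w$, and every chain length, $\max_is_i^{(\infty)}$ exceeds the largest minimizer of
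\begin{align*}
U(s)=sg(s)-\int_0^sg-\int_0^{g(s)}f
\end{align*}
on $[0,cd]$ by at most $\delta'$. Here $U(s)=TP_{T+1}(s)-cP_T(s)^d$, whose only minimizer is $0$ by Lemma~\ref{lem:calc}(a). Take $c$ close to $\load_0$, then $w$ large, then $L$ large, then $\ell$ large. The thinned, deleted, and unrecovered users then number at most $\delta N$ w.h.p. The last claim follows from Poisson concentration, \eqref{eq:mono}, and monotonicity in $k$.
\end{IEEEproof}

\begin{lemma}\label{lem:full}
The pair $(T,\Ef)$ is attainable.
\end{lemma}
\begin{IEEEproof}
For $(d,T)=(2,1)$ take $L=w=1$. As in \cite{Shock}, Cayley's formula shows that $N-1$ random pairs form a spanning tree with probability $N^{N-2}(N-1)!\,2^{N-1}/N^{2N-2}=(2/e)^{N+o(N)}$. Now let $(d,T)\ne(2,1)$. Fix $\delta$, take $L$ and $w$ from Lemma~\ref{lem:zero}, and consider the Poisson family of intensity $\load_0$.

\emph{A fully loaded set.} We first work on the limiting tree, with messages of the kind used in \cite{Lelarge}. The probability $z_\ell$ that a slot is $\ell$-full satisfies $z_0=1$ and $z_{\ell+1}=P_T(\load_0dz_\ell^{d-1})$. It decreases to the largest fixed point. This is $x_0$, because $R(x_0)=1$ and Lemma~\ref{lem:calc}(c) applies.

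Say that a pattern $S$ \emph{presses} on $v\in S$ if every other slot of $S$ is full in its subtree directed away from $S$. Since degrees are finite, this means that every other slot of $S$ is pressed on by at least $T$ patterns different from $S$. The number of patterns pressing on a slot is $\Poi(\xi)$. Let $X$ be the set of slots where this number is at least $T$. It has three properties.

(i) A slot belongs to $X$ with probability $x_0$.

(ii) For the $d$ slots of a typical pattern $S$, the numbers of pressing patterns other than $S$ are independent $\Poi(\xi)$ variables. We have $S\subseteq X$ exactly when all are at least $T$, or one equals $T-1$ and the others are at least $T$. The number of patterns inside $X$, per slot of the frame, is therefore
\begin{align*}
\load_0\big(x_0^d+d\,x_0^{d-1}p_{T-1}(\xi)\big)=\theta x_0+Tp_T(\xi)=Tx_0 ,
\end{align*}
where we used $\theta x_0=TP_{T+1}(\xi)$.

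(iii) A slot $v\notin X$ lies in fewer than $T$ patterns $S$ with $S\setminus\{v\}\subseteq X$. Indeed, such an $S$ presses on no slot other than $v$, because $v\notin X$. Each of those slots is thus pressed on by $T$ other patterns, and so $S$ presses on $v$.

In the finite frame, take the slots whose depth-$\ell$ neighborhood is a tree with an $\ell$-full root. On the limiting tree these sets decrease to $X$. Given a large $n_1$, let $n=\lceil n_1/x_0\rceil$ and $N_1=Ln_1$. Let $\ell\to\infty$ slowly with $n$, and add or remove $o(N)$ slots to balance the set. We conclude that w.h.p.\ there is a balanced set $X$ of size $N_1$ with these properties:
\begin{itemize}
\item it contains $TN_1+o(N)$ tuples, and they are $\delta N$-peelable;
\item for all but $o(N)$ slots $v\notin X$, fewer than $T$ tuples have one coordinate equal to $v$ and all the others in $X$.
\end{itemize}

\emph{Union bound.} Now fix a balanced $X$ of size $N_1$. The number of tuples inside $X$ is Poisson with mean $\theta N_1+o(N)$. The counts in the second property are independent $\Poi(\xi+o(1))$ variables, independent of the tuples inside $X$. There are $e^{Nh(x_0)+o(N)}$ choices of $X$. Using $Q(\xi)=1-x_0$ and \eqref{eq:mono},
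\begin{align*}
1-o(1)\le e^{Nh(x_0)+o(N)}\,(1-x_0)^{N-N_1}\,e^{-N_1D(T\|\theta)}\,\Pi_{n_1}(TN_1,2\delta N).
\end{align*}
The first two factors multiply to $x_0^{-N_1}e^{o(N)}$. Hence $\Pi_{n_1}(TN_1,2\delta N)\ge e^{-\Ef N_1-o(N_1)}$. Since $N/N_1\to1/x_0$ and $\delta$ is arbitrary, the lemma follows.
\end{IEEEproof}

\begin{lemma}\label{lem:mid}
For every $\mu>\xi$, the pair $(\load_\mu,E_\mu)$ is attainable.
\end{lemma}
\begin{IEEEproof}
Take $x$ and $\lambda$ from \eqref{eq:param}, and consider the Poisson family of intensity $\lambda$. Fix a balanced $X$ with $\lfloor xn\rfloor$ slots per group. Call a tuple \emph{inner}, \emph{single}, or \emph{multiple} according to whether it has zero, one, or more coordinates outside $X$. The three subfamilies are independent.

\emph{Outside $X$.} Let $\mathcal A_X$ be the event that each slot outside $X$ lies in fewer than $T$ single tuples. These counts are independent $\Poi(\mu+o(1))$ variables, so $\Pr(\mathcal A_X)=Q(\mu)^{(1-x)N}e^{o(N)}$. Given $\mathcal A_X$ they remain independent, with mean tending to $\mu-Tp_T(\mu)/Q(\mu)$. By Lemma~\ref{lem:calc}(b), the number of non-inner tuples divided by $N$ then converges in probability to
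\begin{align*}
\lambda(1-x^d)-(1-x)Tp_T(\mu)/Q(\mu)=\load_\mu-Tx .
\end{align*}

The \emph{outer graph} consists of the slots outside $X$ and the non-inner tuples restricted to these slots. Given $\mathcal A_X$, its limiting tree does not depend on $L$ or $w$. Let $y_\ell$ be the probability that the root of this tree is $\ell$-full, and put $z_\ell=x+(1-x)y_\ell$. The number of multiple child tuples with all child slots $\ell$-full is $\Poi(\lambda dz_\ell^{d-1}-\mu)$. Adding the conditioned number of single tuples gives
\begin{align*}
1-y_{\ell+1}=Q(\lambda dz_\ell^{d-1})/Q(\mu).
\end{align*}
The decreasing sequence $z_\ell$ therefore has a limit $z\in[x,1)$ with $R(z)=R(x)$. By Lemma~\ref{lem:calc}(c), $z=x$, that is, $y_\ell\to0$.

Call an outer slot \emph{good} if its depth-$2\ell$ neighborhood in the outer graph is a tree with at most $C$ slots, whose root is not $\ell$-full. Fix $\sigma\in(0,1/8)$. We can choose $\ell$ and then $C\geq1$, independently of $L$ and $w$, so that the following event $\mathcal B_X$ holds w.h.p.\ given $\mathcal A_X$:
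\begin{itemize}
\item the number of non-inner tuples is within $\sigma N$ of $(\load_\mu-Tx)N$;
\item at most $\sigma N$ outer slots are not good, and they meet at most $\sigma N$ tuples.
\end{itemize}

\emph{Inside $X$.} Put $\delta=\sigma/C$, and take the $L$ and $w$ that Lemma~\ref{lem:full} provides for this $\delta$. Let $\mathcal C_X$ be the event that there are exactly $T|X|$ inner tuples and that they are $\delta N$-peelable. Their expected number is $(\mu/d)|X|+o(N)$, so
\begin{align*}
\Pr(\mathcal C_X)\ge\exp\big(-xN[D(T\|\mu/d)+\Ef+\delta]-o(N)\big).
\end{align*}
Let $\mathcal E_X=\mathcal A_X\cap\mathcal B_X\cap\mathcal C_X$. On this event the size of the whole family is within $2\sigma N$ of $\load_\mu N$. The family is also $2\sigma N$-peelable. Indeed, SIC on the outer slots recovers every tuple meeting a good slot. We delete the non-inner tuples it leaves, and then peel inside $X$.

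\emph{The set $X$ is almost determined.} Suppose that $\mathcal E_X$ and $\mathcal E_{X'}$ both hold. All but $\delta N$ of the $T|X'|$ tuples inside $X'$ can be assigned to their slots, at most $T$ to each. So at most $\delta N$ slots of $X'$ receive fewer than $T$ tuples. Call these slots deficient.

Let $v\in X'\setminus X$ be good, and suppose that no deficient slot lies within distance $\ell$ of $v$ in the outer graph of $X$. Consider a slot $u\in X'$ at depth $j\le\ell$ in the tree rooted at $v$, whose parent tuple, if any, is not assigned to $u$. We claim that $u$ is $(\ell-j)$-full. This is trivial for $j=\ell$. For $j<\ell$, the $T$ tuples assigned to $u$ are child tuples of $u$. Their child slots lie in $X'$ and are not assigned their parent tuple, so the claim follows by downward induction. In particular $v$ is $\ell$-full, a contradiction.

Every good slot of $X'\setminus X$ is thus within distance $\ell$ of a deficient slot. At most $C$ good slots are within distance $\ell$ of any one slot, since they are within distance $2\ell$ of each other. Hence $|X'\setminus X|\le\sigma N+C\delta N=2\sigma N$. As $|X|=|X'|$, at most $e^{Nh(4\sigma)}$ of the events $\mathcal E_X$ can hold together.

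\emph{Counting.} There are $e^{Nh(x)+o(N)}$ choices of $X$, so
\begin{align*}
\frac1N\ln\Pr\Big(\bigcup_X\mathcal E_X\Big)\ge
h(x)+(1-x)\ln Q(\mu)-xD(T\|\mu/d)-x\Ef-\sigma-h(4\sigma)-o(1).
\end{align*}
On the other hand, conditioning on the size of the family and using \eqref{eq:mono},
\begin{align*}
\Pr\Big(\bigcup_X\mathcal E_X\Big)\le
e^{-N[D(\load_\mu\|\lambda)-O(\sigma)]}\;\Pi_n(\lfloor\load_\mu N\rfloor,5\sigma N).
\end{align*}
By \eqref{eq:split}, the last factor is at least $e^{-N[E_\mu+O(\sigma)+h(4\sigma)]}$ for large $n$. Since $\sigma$ is arbitrary, the lemma follows.
\end{IEEEproof}

\medskip
The deleted patterns can be accommodated without extra slots.

\begin{lemma}\label{lem:exact}
Let $(\load,E)$ be attainable, $\gamma>0$, and $k=\load N+o(N)$ with $k\le TN$. For all large $N$ there is a law on patterns of size at most $d$ under which $k$ independent patterns are peelable with probability at least $e^{-(E+\gamma)N}$.
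\end{lemma}
\begin{IEEEproof}
For small $\delta$, take $L$ and $w$ as in \eqref{eq:att}. Let $n=\lfloor N/L\rfloor$, $k_0=\lfloor\load Ln\rfloor$, $k'=k_0-\lfloor\delta Ln\rfloor$, and $r=k-k'=\delta N+o(N)$. A union bound over the deleted patterns gives $\Pi_n(k',0)\ge\Pi_n(k_0,\delta Ln)/\binom{k_0}{k'}$.

Let each user follow the coupled law on the first $Ln$ slots with probability $1-\delta$. Otherwise it picks one uniform slot of the frame. Suppose that the first $k'$ patterns are peelable, and fix an ordering of the slots that shows this. The same ordering remains valid if we add a one-slot pattern in a slot that is first for fewer than $T$ patterns. After $i$ such additions there are at least $(TN-k'-i)/T\ge(r-i)/T$ suitable slots. The required probability is therefore at least
\begin{align*}
(1-\delta)^{k'}\,\Pi_n(k',0)\,\frac{\delta^r\,r!}{(TN)^r}\ge e^{-[E+O(\delta\ln(1/\delta))]N},
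\end{align*}
and it suffices to take $\delta$ small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ach}]
By Lemma~\ref{lem:calc}(d), every load in $(\load_0,T)$ equals some $\load_\mu$, and $\Ef\le\Ex(T)$. Also $E_\mu\le\Ex(\load_\mu)$ by definition. Lemmas~\ref{lem:zero}--\ref{lem:mid} thus show that $(\load,\Ex(\load))$ is attainable.

Choose integers $r=o(N)$ such that $\Kc\le\lfloor\load N\rfloor+r$ w.h.p., and let $k=\min\{\lfloor\load N\rfloor+r,TN\}$. We use the covering argument of perfect hashing \cite{FK,KY}. Draw $\lceil Ke^{(\Ex(\load)+\gamma)N}\rceil$ schedules, with all patterns independent and distributed as in Lemma~\ref{lem:exact}. A given set of $k$ users is peelable under none of them with probability at most $e^{-K}$. There are at most $2^K$ such sets, so some list serves all of them, and hence all smaller sets as well.

If $\load<T$, then $\Kc\le k$ w.h.p. If $\load=T$, the receiver also names up to $r$ surplus users, who stay silent. This multiplies the length of the list by $\sum_{j\le r}\binom Kj=e^{o(N)}$, and the expected number of lost packets is $o(N)$. For small $\gamma$ the rate is below $\beta$.
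\end{IEEEproof}

\begin{remark}
The list is exponentially long. However, the users and slots may be split into independent subframes whose length tends to infinity as $o(\log N)$, all using one list. The search for the broadcast then takes time $N^{1+o(1)}$. The rate bound and the vanishing per-user error probability are retained, though the guarantee for every contending set is not.
\end{remark}

We turn to the converse. Its main ingredient is a bound that holds for every distribution of the patterns.

\begin{lemma}\label{lem:conv}
Fix real $d\ge1$, $q\in[0,1]$, and $\mu,\lambda>0$. Let $k=\load N+o(N)$ patterns be drawn independently from any law $\mathsf P$ on sets of slots. Then, uniformly in $\mathsf P$,
\begin{align*}
\Pr(\text{the family is admissible and has total size at most } dk)\le e^{-N\Psi_{\load}(q,\mu,\lambda)+o(N)} .
\end{align*}
\end{lemma}
\begin{IEEEproof}
We may assume $k\le TN$. Let $A(\mathsf P)$ denote the probability of admissibility under $\mathsf P$.

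\emph{Fixing the degree distribution.} Let $\Lambda=(\Lambda_j)_{j\ge1}$ be the empirical distribution of the pattern sizes. On the event in question, $\Lambda$ corresponds to a partition of an integer at most $dk$. It therefore takes $e^{O(\sqrt N)}$ values, each with mean at most $d$ and with support of size at most $\sqrt{2dk}$. Fix a value of positive probability. Let $\mathsf P'$ have size distribution $\Lambda$, and the same law as $\mathsf P$ given the size. By the method of types, $\Pr_{\mathsf P'}(\Lambda)\ge(k+1)^{-\sqrt{2dk}}$. Hence
\begin{align*}
\Pr\nolimits_{\mathsf P}(\text{admissible},\Lambda)\le\Pr\nolimits_{\mathsf P'}(\text{admissible}\mid\Lambda)\le e^{o(N)}A(\mathsf P').
\end{align*}

\emph{Uniform positions are best.} Take $J\ge k$ labeled copies of each nonempty pattern. The admissible sets of copies are the independent sets of a transversal matroid. Those of size $k$ are the bases of its truncation to rank $k$. By \cite{AOV}, the basis generating polynomial of any matroid is log-concave on the positive orthant, and hence on its closure. Give each copy of $S$ the weight $\mathsf P(S)/J$. Then $k!$ times this polynomial is the probability that $k$ sampled copies are distinct and admissible, which tends to $A(\mathsf P)$ as $J\to\infty$. So $A$ is log-concave. It is also invariant under permutations of the slots. Averaging over these permutations gives
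\begin{align}\label{eq:sym}
A(\mathsf P')\le A(\mathsf U_\Lambda),
\end{align}
where $\mathsf U_\Lambda$ is the IRSA law, with size drawn from $\Lambda$ and uniform positions.

\emph{Interpolation.} For a family $H$, let $e(X)$ count the patterns contained in $X$, and let $\df(H)=\max_X\,(e(X)-T|X|)$. This is nonnegative, and is zero if $H$ is admissible. Since $e$ is supermodular, there is a largest maximizer $X(H)$. Adding a pattern $S$ raises $\df$ by one if $S\subseteq X(H)$, and leaves it unchanged otherwise.

For $t\in[0,1]$, let $H_t$ consist of $\Poi(t\lambda N)$ patterns drawn from $\mathsf U_\Lambda$ and $\Poi((1-t)\mu N)$ uniform one-slot patterns. Put $\varphi(t)=\mathbb E[q^{\df(H_t)}]$, so that $\varphi(0)=Z(q,\mu)^N$. With $u=|X(H_t)|/N$, differentiating the Poisson weights gives
\begin{align*}
\varphi'(t)=(1-q)N\,\mathbb E\bigg[q^{\df(H_t)}\bigg(\mu u-\lambda\sum_j\Lambda_j\frac{\binom{uN}{j}}{\binom Nj}\bigg)\bigg].
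\end{align*}
Sampling $j$ slots with or without replacement changes a probability by at most $\min\{1,j^2/N\}\le j/\sqrt N$. By Jensen's inequality, $\sum_j\Lambda_ju^j\ge u^d$. The sum over $j$ in the display is thus at least $u^d-d/\sqrt N$, and
\begin{align*}
\ln\varphi(1)\le N\ln Z(q,\mu)+(1-q)N\max_{0\le u\le1}(\mu u-\lambda u^d)+\lambda d\sqrt N .
\end{align*}
Finally, $\varphi(1)\ge\Pr(\Poi(\lambda N)=k)\,A(\mathsf U_\Lambda)$. Summing over $\Lambda$ completes the proof.
\end{IEEEproof}

\begin{theorem}\label{th:conv}
Let $d\ge1$ be real and $0<\load\le T$. Consider coordination codes of efficiency $\eta\ge1/d$, used with a $T$-limited receiver. If the per-user error probability tends to zero, then
\begin{align}\label{eq:conv}
\liminf_{N\to\infty}\frac{B}{\load N}\ge\Fc(\load)-\Delta(\pi),\qquad
\Delta(\pi)=\log_2e+\frac{1-\pi}{\pi}\log_2(1-\pi)\le\pi\log_2e .
\end{align}
\end{theorem}
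\begin{IEEEproof}
Draw the messages and private randomness of all $K$ users in advance, so that each schedule gives every user a definite pattern. There are integers $r=o(N)$ such that w.h.p.\ $|\Kc-\load N|\le r$ and at most $r$ packets are lost. Let $k=\lceil\load N\rceil-2r$ and fix $d'>d$. By Markov's inequality, at most $d'k$ replicas are sent with probability at least $1-d/d'-o(1)$.

Say that a schedule \emph{serves} a set of $k$ users if their patterns are admissible and have total size at most $d'k$. With probability bounded away from zero, $k\le\Kc\le k+3r$ and some $k$ contending users are served by some schedule. A uniform $k$-subset of the contending users equals that set with probability at least $\binom{k+3r}{k}^{-1}=e^{-o(N)}$. Given $\Kc\geq k$, this random subset is uniform among all $k$-subsets of the population, and is independent of the schedules.

For one schedule, sampling $k$ users with replacement produces independent and identically distributed patterns. Conditioning the users to be distinct multiplies probabilities by at most
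\begin{align*}
\prod_{i=0}^{k-1}(1-i/K)^{-1}=2^{\Delta(\pi)\load N+o(N)} .
\end{align*}
Lemma~\ref{lem:conv} and a union bound over the schedules give
\begin{align*}
e^{-o(N)}\le2^B\,2^{\Delta(\pi)\load N}\,e^{-N\Psi_{\load}(q,\mu,\lambda)},
\end{align*}
with $d'$ in place of $d$ in \eqref{eq:Psi}. Let $N\to\infty$, then $d'\downarrow d$, and take the supremum over $q,\mu,\lambda$. The bound on $\Delta$ follows from $\Delta(\pi)\ln2=\sum_{j\ge1}\pi^j/(j(j+1))$.
\end{IEEEproof}

\begin{theorem}\label{th:formula}
For integers $d\ge2$ and $T\ge1$, with the notation \eqref{eq:crit}--\eqref{eq:param},
\begin{align*}
\Ex(\load)=0\quad(\load\le\load_0),\qquad
\Ex(\load_\mu)=E_\mu\quad(\mu>\xi),\qquad
\Ex(T)=\Ef .
\end{align*}
These cases cover all $0<\load\le T$. Moreover, $\lfloor\load N\rfloor$ independent uniform $d$-subsets of the slots are admissible with probability $e^{-\Ex(\load)N+o(N)}$.
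\end{theorem}
\begin{IEEEproof}
Each listed pair $(\load,E)$ is attainable and has $E\le\Ex(\load)$, as seen in the proof of Theorem~\ref{th:ach}. Lemmas~\ref{lem:exact} and~\ref{lem:conv} show that every attainable pair has $E\ge\Ex(\load)$. In the last claim, the upper bound is Lemma~\ref{lem:conv}. For the lower bound, enlarge each pattern of Lemma~\ref{lem:exact} to size exactly $d$, which preserves admissibility, and apply \eqref{eq:sym}.
\end{IEEEproof}

\medskip
The last probability is that of building a cuckoo hash table with $d$ fully random choices per item and $N$ buckets of size $T$. Theorem~\ref{th:formula} thus answers the overloading question recalled in the Introduction, to exponential order, when all items have the same number of choices.

\begin{remark}
Theorems~\ref{th:ach} and~\ref{th:conv} match as $\pi\to0$ at fixed load. For $\pi=10^{-3}$ they differ by less than $0.001$ bit per user. In this limit, when $1/\eta\geq2$ is an integer, the cost cannot be lowered by letting some users exceed $1/\eta$ replicas, or by replacing SIC with joint linear decoding. The converse concerns $T$-limited receivers only. We do not claim it for arbitrary decoders of the integer output of the adder channel, over which more packets per slot can be resolved \cite{NGD}.
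\end{remark}

\begin{example}
Table~\ref{tab:cost} lists the cost of the full load $\load=T$. By Remark~\ref{rem:rate}, this load gives the sum rate $1-\epsilon$ of the coordinated scheme of \cite{PVTC}. Loads slightly above $\load_0$ are much cheaper. For $d=3$ and $T=1$, the choice $\mu=2\xi$ gives $\load=0.956$ at $0.013$ bit per user.

For comparison, consider the mixed scheme of \cite[Example~3]{PVTC} with $T=1$. One fifth of the users are scheduled and the others use IRSA with efficiency $1/3$, for an overall average of $2.6$ replicas. The bound given there limits the load to $0.952$. As $\pi\to0$, packing the scheduled users into as many slots costs $0.2\log_2e=0.289$ bit per contending user. Now divide users and slots in the proportion $2:3$, and apply Theorem~\ref{th:ach} to the two parts with $d=2$ and $d=3$. This uses at most $2.6$ replicas on average, and reaches load $1$ with about $0.241$ bit per user.
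\end{example}

\begin{table}[t]
\centering
\caption{Threshold $\load_0$ and cost $\Fc(T)$ of the full load, in bits per user. The column $d=1$ is the known perfect hashing cost.}
\label{tab:cost}
\begin{tabular}{llcccc}
\toprule
 & & $d=1$ & $d=2$ & $d=3$ & $d=4$\\
\midrule
$T=1$ & $\load_0$ & -- & $0.500$ & $0.918$ & $0.977$\\
      & $\Fc(1)$ & $1.443$ & $0.443$ & $0.107$ & $0.032$\\
\midrule
$T=2$ & $\load_0$ & -- & $1.794$ & $1.976$ & $1.996$\\
      & $\Fc(2)$ & $0.943$ & $0.108$ & $0.015$ & $0.002$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The minimum broadcast rate of repetition slotted ALOHA has been determined for $T$-limited receivers, integer $1/\eta\ge2$, and vanishing activation probability. A few replicas remove most of the cost of scheduling, and SIC suffices to attain the optimum. Two cases are not settled here. At fixed $\pi$ the bounds differ by $\Delta(\pi)$, and for noninteger $1/\eta$ the converse is not shown to be tight.

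\section*{Appendix}

This appendix proves Lemma~\ref{lem:calc}. We use $P_j'=p_{j-1}$ and $sp_{j-1}(s)=jp_j(s)$.

(a) Let $W(s)=dTP_{T+1}(s)-sP_T(s)$. Then $W(0)=0$, $W(s)\to-\infty$, and $W'=(d-1)Tp_T-P_T$. The ratio $P_T/p_T$ increases strictly from $1$ to $\infty$. If $(d-1)T>1$, then $W$ first increases and then decreases. It has a unique positive zero $\xi$, and $W'(\xi)<0$. These two facts read
\begin{align}\label{eq:stab}
Tp_T(\xi)=(T-\theta)x_0,\qquad (d-1)(T-\theta)<1 .
\end{align}
The derivative of $TP_{T+1}/P_T^d$ has the sign of $-W$. Its minimum is therefore at $\xi$, where it equals $\load_0$. For $(d,T)=(2,1)$ we have $W<0$, and the ratio increases from $1/2$.

(b) Write $Z=Z(q,\mu)$, so that $(1-x)Z=Q(\mu)$. For $\xi>0$, summing the terms of $Z$ with $j\ge T$ gives
\begin{align*}
xZ=q^{-T}e^{\xi-\mu}x_0=x_0\,p_T(\mu)/p_T(\xi).
\end{align*}
For $(d,T)=(2,1)$ we have $xZ=\mu e^{-\mu}$ and $x=\mu/(1+\mu)$. The first identity follows, using \eqref{eq:stab} when $\xi>0$. In both cases, substitution also gives
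\begin{align*}
\Ef+D(T\|\mu/d)=-\ln(xZ)-(\mu-\xi)(1-1/d).
\end{align*}
The right side of \eqref{eq:split} therefore equals $-\ln Z-(\mu-\xi)x(1-1/d)-D(\load\|\lambda)$. This is \eqref{eq:Psi}, since the maximizer is $u=x$, $\lambda x^d=\mu x/d$, and $(1-q)\mu=\mu-\xi$.

(c) For $(d,T)=(2,1)$, $(\ln R)'(z)=1/(1-z)-1/(1-x)$, which is positive for $z>x$. In the other cases, put $s=\lambda dz^{d-1}$. Then
\begin{align*}
(\ln R)'(z)=\frac{1-\rho(z)}{1-z},\qquad
\rho(z)=(d-1)\,\frac{1-z}{z}\,\frac{Tp_T(s)}{Q(s)} .
\end{align*}
By (b), which also holds at $\mu=\xi$, and by \eqref{eq:stab}, $\rho(x)=(d-1)(T-\theta)<1$. Moreover,
\begin{align*}
z\,(\ln\rho)'(z)=V(z,s):=(d-1)\big(T-\mathbb E[\Poi(s)\mid\Poi(s)<T]\big)-\frac1{1-z}.
\end{align*}
The conditional mean is nondecreasing in $s$, since its derivative in $\ln s$ is a variance. So $V$ is nonincreasing in both arguments.

We claim that $V(x_0,\xi)<0$. Otherwise, for $\mu=\xi$, the function $\rho$ would be nondecreasing on $(0,x_0]$, and hence below $1$ there. Then $R$ would increase strictly on $[0,x_0]$, contradicting $R(0)=R(x_0)=1$.

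For $\mu\ge\xi$ we have $x\ge x_0$, by (b) and because $p_T/Q$ is increasing. For $z\ge x$ we thus have $z\ge x_0$ and $s\ge\mu\ge\xi$, so $V(z,s)<0$. Hence $\rho(z)\le\rho(x)<1$, as required.

(d) Continuity and the limit as $\mu\downarrow\xi$ follow from \eqref{eq:param}. For $(d,T)=(2,1)$, note that $\load_\mu=(1+x)/2$. As $\mu\to\infty$ we have $Q(\mu)/p_T(\mu)\sim T/\mu$, so (b) gives $\mu(1-x)\to T-\theta$. Hence $\lambda(1-x^d)\to T-\theta$ and $\load_\mu\to T$. In \eqref{eq:split} with $\load=T$, we have $h(x)\to0$ and $-(1-x)\ln Q(\mu)\to T-\theta$, while
\begin{align*}
xD(T\|\mu/d)-D(T\|\lambda)=-\lambda(1-x^d)+o(1)\to-(T-\theta).
\end{align*}
Therefore $\Psi_T(q,\mu,\lambda)\to\Ef$.

\end{document}
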